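\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\DV}{D^{\mathrm{VB}}}
\newcommand{\DB}{D^{\mathrm{Bayes}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eop}{\textbf{(End of Proof)}}

\title{Asymptotic Accuracy of Variational Bayes Estimation for Latent Variables:
When the Approximation Beats Exact Bayes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
The variational Bayes (VB) method is a standard way to estimate the labels of a mixture model.
Yamazaki measured the accuracy of such an estimate by its average Kullback--Leibler divergence from the true label distribution, and conjectured that the VB method is less accurate than the exact Bayes method.
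We show that the conjecture holds for mixtures of exponential families of the correct size, but that with redundant components it fails below a sharp threshold.
Let $M$ be the dimension of the component parameter and $\alpha$ the Dirichlet hyperparameter.
If $\alpha<(M-1)/2$, the VB error has order $1/n$, whereas the Bayes error has order $\ln n/n$.
If $\alpha>(M-1)/2$, the VB error is larger than the Bayes error by a power of $n$.
No strong identifiability is required, so Gaussian mixtures with unknown covariances are covered.
For Gaussian location and Poisson mixtures we also find the exact order of the error in the intermediate phase, and the asymptotic probability that the VB method reports a spurious cluster.
\end{abstract}

\section{Introduction}
In cluster analysis with a mixture model, the object of interest is the set of unobserved labels.
Their exact Bayes distribution is expensive to compute, and it is commonly replaced by the variational Bayes (VB) approximation \citep{Attias}.
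Since the number of clusters is rarely known, the model is usually given more components than it needs.
We ask how the approximation affects the accuracy of the labels in this situation.

\citet{Y14} defined the error $D(n)$ as the average Kullback--Leibler divergence, per observation, from the true distribution of the labels to the estimated one.
He derived its asymptotic form for regular models and showed that the Bayes method is more accurate than the maximum likelihood method.
In Section 5.3 of that paper he conjectured that the Bayes method is also more accurate than the VB method.
He later showed that redundant components raise the Bayes error from order $1/n$ to order $\ln n/n$ \citep{Y16}.
To our knowledge, the VB error has not been determined in either case.

Other aspects of the VB method are well studied.
Let $M$ be the dimension of the component parameter and $\alpha$ the hyperparameter of the Dirichlet prior.
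The exact posterior empties redundant components when $\alpha<M/2$ \citep{RM}.
For the VB method the corresponding value is $(M+1)/2$.
It appears in the free energy bounds of \citet{WW06,WW07}, and \citet{WY} proved matching bounds and the emptying.
The most detailed results are those of \citet{PLH}.
Under second-order identifiability, they obtain weak limits of the VB estimator, and show that below $(M+1)/2$ the number of observations assigned to redundant components is bounded in probability.
These results describe typical samples.
We will see that, over a whole interval of $\alpha$, the error is determined by samples of polynomially small probability.

\begin{table}[t]
\centering
\caption{Errors of the two methods with $K$ fitted and $K^*$ true components}
\label{tab:main}
\small
\begin{tabular}{|l|c|c|}
\hline
Case & Bayes (known) & VB (this paper)\\
\hline
$K=K^*$ & $\frac{1}{2n}\ln\det[I_{XY}I_X^{-1}]$ & $\frac{1}{2n}\mathrm{Tr}[(I_{XY}-I_X)I_X^{-1}]$\\
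\hline
$K>K^*$, $\alpha<\frac{M-1}{2}$ & order $\ln n/n$ & order $1/n$\\
\hline
$K>K^*$, $\frac{M-1}{2}<\alpha\le\frac{M+1}{2}$ & order $\ln n/n$ & at least $n^{-(M+3-2\alpha)/4-o(1)}$\\
\hline
$K>K^*$, $\alpha>\frac{M+1}{2}$ & order $\ln n/n$ & at least $(\ln n)^{-C}$\\
\hline
\end{tabular}
\end{table}

Table \ref{tab:main} summarizes the outcome. There are three contributions.
(1) For general mixtures of exponential families, the conjecture is true in the regular case, while in the singular case it is false for $\alpha<(M-1)/2$ and true for $\alpha>(M-1)/2$.
(2) For a class containing Gaussian location and Poisson mixtures, we find the exact order of the VB error for every $\alpha\neq(M+1)/2$, and the asymptotic probability of a spurious cluster.
(3) As a tool, we prove a tail bound for the maximum log-likelihood ratio that needs neither identifiability nor square-integrable density ratios.

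Section \ref{sec:model} describes the models, and Section \ref{sec:def} defines the methods and their errors.
The results are stated in Section \ref{sec:main} and discussed in Section \ref{sec:disc}.
Section \ref{sec:conc} concludes, and the appendix contains the proofs.

\section{Mixture Models and Their Variables}
\label{sec:model}
This section fixes the model, the prior and the true distribution.

The components belong to a minimal exponential family
\[
f(x|b)=\exp\{b\cdot x-A(b)\},\qquad x\in\mathbb R^M,\ b\in B.
\]
Here $x$ is the sufficient statistic, and $dx$ denotes the base measure, which may be discrete or carried by a submanifold.
The set $B$ is compact and convex, has nonempty interior, and lies in the interior of the natural parameter space.
With a label $y\in\{1,\dots,K\}$, the learning model is
\[
p(x,y|w)=a_yf(x|b_y),\qquad p(x|w)=\sum_{k=1}^Ka_kf(x|b_k).
\]
The parameter $w=(a,b_1,\dots,b_K)$ ranges over the product $W$ of the simplex and $B^K$.
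Under the prior $\varphi(w)$, the weights follow $\mathrm{Dir}(\alpha,\dots,\alpha)$ with $\alpha>0$, and independently the $b_k$ are i.i.d.\ with a positive Lipschitz density $\varphi(b)$ on $B$.

The pairs $(x_i,y_i)$, $i\le n$, are i.i.d.\ from $q(x,y)=a_y^*f(x|b_y^*)$, $y\le K^*\le K$.
The $a_j^*$ are positive, and the $b_j^*$ are distinct interior points of $B$.
Only $X^n=(x_1,\dots,x_n)$ is observed, and the target is the joint distribution of $Y^n=(y_1,\dots,y_n)$. This is Type I in \citet{Y14}.
The case $K=K^*$ is called regular, and the case $J=K-K^*>0$ singular.

We write $v$ for the parameter of the model with $K^*$ components, $v^*$ for its true value, and $d=K^*(M+1)-1$ for its dimension.
Let $I_{XY}$ and $I_X$ be the Fisher information matrices of $p(x,y|v)$ and $p(x|v)$ at $v^*$.
Unless stated otherwise, we assume the following.
\begin{description}
\item[(A1)] $I_X$ is positive definite, and $p(\cdot|v)=q$ only if $v$ is a relabeling of $v^*$.
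\item[(A2)] The support of the base measure has more than $d+1$ points.
\end{description}
These conditions do not involve the redundant model.
They hold, for example, for Gaussian components on $\mathbb R^p$ with unknown means and covariances, where $M=p(p+3)/2$.
The finer results use two stronger conditions.
\begin{description}
\item[(B1)] $\sup_{b\in B}f(x|b)/q(x)$ has moments of all orders under $q$.
\item[(B2)] The functions $x^{\mathbf j}e^{b\cdot x}$ are linearly independent when $\mathbf j$ ranges over the multi-indices with $|\mathbf j|\le3$ and $b$ over any $2K$ distinct points of $B$.
\end{description}
Gaussian components with known covariance and products of Poisson distributions satisfy both.

\section{Definitions of the Estimation Methods and Their Errors}
\label{sec:def}
This section defines the two methods, which use the same model and the same prior.

\begin{definition}[The Bayes method]
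Let $Z(X^n,Y^n)=\int\prod_ip(x_i,y_i|w)\varphi(w)dw$ and $Z(X^n)=\sum_{Y^n}Z(X^n,Y^n)$.
The estimate is $p(Y^n|X^n)=Z(X^n,Y^n)/Z(X^n)$, and its error is
\[
\DB(n)=\frac1nE\bigg[\sum_{Y^n}q(Y^n|X^n)\ln\frac{q(Y^n|X^n)}{p(Y^n|X^n)}\bigg].
\]
\end{definition}

\begin{definition}[The VB method]
Let $r(w)r(Y^n)$ be any measurably chosen global minimizer of $\KL(r(w)r(Y^n)\,\|\,p(w,Y^n|X^n))$ over product distributions.
The estimate is $r(Y^n)$, which has the form $\prod_ir_i(y_i)$. Its error is $\DV(n)=E[\Lambda]/n$, where
\[
\Lambda=\min_{\iota}\sum_{i=1}^n\sum_{y=1}^{K^*}q(y|x_i)\ln\frac{q(y|x_i)}{r_i(\iota(y))}
\]
and $\iota$ ranges over the injections of $\{1,\dots,K^*\}$ into $\{1,\dots,K\}$.
\end{definition}
The minimum treats label switching by the best matching, as in \citet{Y14}.
Section \ref{sec:scope} shows that the comparison in the singular case does not depend on this convention.

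\section{Asymptotic Analysis of the Variational Error}
\label{sec:main}
This section states the theorems, first for general families and then under (B1) and (B2).

\subsection{Asymptotic Errors in General Mixtures}
Put
\[
\kappa=\frac{M+1}{2}-\alpha,\qquad c_0=\frac12\mathrm{Tr}[(I_{XY}-I_X)I_X^{-1}].
\]
Let $\KL(b,b')$ be the divergence from $f(\cdot|b)$ to $f(\cdot|b')$. For $t\ge0$ and $b\in B$, define
\[
H(t,b)=\ln\Gamma(\alpha+t)-t\ln t+t+\ln\int_Be^{-t\KL(b,b')}\varphi(b')db'.
\]
Stirling's formula and Laplace's method give
\begin{align}
H(t,b)&=-\kappa\ln(1+t)+O(1),\label{eq:H1}\\
H(t,b)&=-\kappa\ln t+h(b)+o(1),\qquad e^{h(b)}=\frac{(2\pi)^{(M+1)/2}\varphi(b)}{\sqrt{\det\nabla^2A(b)}}.\label{eq:H2}
\end{align}
The first relation is uniform on $[0,\infty)\times B$. The second holds as $t\to\infty$, uniformly on compact subsets of the interior of $B$.

For $\kappa>0$ the function $H$ attains a maximum $H^*$.
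Let $\rho_-$ and $\rho_+$ be the smallest and largest values of $t$ among the maximizers. They are positive, because $-t\ln t$ has infinite slope at $0$.
Also $H^*$ is convex in $\alpha$, with subgradient $(\Gamma'/\Gamma)(\alpha+t)$ at every maximizing $t$.
Hence $\rho_-=\rho_+$ for all but countably many $\alpha$.

\begin{theorem}[The VB error in the regular case]
\label{th:reg}
If $K=K^*$, then $\DV(n)=c_0/n+o(1/n)$.
\end{theorem}

\begin{theorem}[The VB error in the singular case]
\label{th:sing}
Let $K>K^*$.
\begin{enumerate}
\item[(i)] If $\alpha<(M-1)/2$, then
\[
c_0+J\rho_--o(1)\le n\DV(n)\le c_0+J\rho_++o(1).
\]
\item[(ii)] If $(M-1)/2\le\alpha\le(M+1)/2$, then
\[
n^{-(1+\kappa)/2-o(1)}\le\DV(n)\le n^{-\kappa+o(1)}.
\]
\item[(iii)] If $\alpha>(M+1)/2$, then $\DV(n)\ge(\ln n)^{-C}$ for some $C$ and all large $n$.
\end{enumerate}
\end{theorem}

The proofs rest on the following bound for $\ell(w)=\sum_i\ln\{p(x_i|w)/q(x_i)\}$.
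For a single $w$, Markov's inequality gives the tail $e^{-y}$. Maximizing over the singular model costs only a power of $\ln n$.

\begin{theorem}[The tail of the likelihood ratio]
\label{th:tail}
For every $\beta>0$ there is a $C$ such that, for all large $n$ and all $y$,
\[
\Pr\Big(\sup_{w\in W}\ell(w)\ge y\Big)\le(\ln n)^Ce^{-y}+n^{-\beta}.
\]
Conditions (A1) and (A2) are not needed for this.
\end{theorem}

\subsection{Exact Orders and Spurious Clusters}
Let $\mathcal V\subset L^2(q)$ be the span of the constants and the scores of $p(x|v)$ at $v^*$.
Let $g_b$ be the projection of $f(\cdot|b)/q$ on the orthogonal complement of $\mathcal V$, and put $\sigma(b)=\|g_b\|$.
For $b\notin\{b_j^*\}$, let $\psi_b=g_b/\sigma(b)$, and let $G(b)$ be the Gram matrix of the $M$ partial derivatives of $\psi_b$ in $b$.
For $\kappa>0$, define
\[
\omega(b)=e^{-H^*}\sigma(b)^\kappa\,\varphi(b)\sqrt{\frac{\det G(b)}{\det\nabla^2A(b)}}.
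\]
We write $\sim$ when a ratio tends to one, and $\asymp$ when it stays between positive constants.

\begin{theorem}[The exact order of the VB error]
\label{th:exact}
Let $K>K^*$, and assume (B1) and (B2). If $1/2<\kappa\le1$, then
\[
\DV(n)\sim c_1\frac{(\ln n)^{(M-\kappa)/2}}{n^{(1+\kappa)/2}},\qquad
c_1=\kappa^{(M-\kappa)/2}\int_B\frac{\omega(b)}{\sigma(b)}db\in(0,\infty).
\]
Furthermore,
\[
\DV(n)\asymp
\begin{cases}
n^{-3/4}(\ln n)^{(2M-1)/4}\ln\ln n&(\kappa=1/2),\\
n^{-(1+\kappa)/2}(\ln n)^{(M+1-3\kappa)/2}&(0<\kappa<1/2),\\
1&(\kappa<0).
\end{cases}
\]
\end{theorem}

\begin{theorem}[The probability of a spurious cluster]
\label{th:spur}
Let $K>K^*$ and $\kappa>0$, and assume (B1) and (B2).
The probability that more than $K^*$ labels $k$ satisfy $\sum_ir_i(k)>n^{1/3}$ is
\[
(1+o(1))\,n^{-\kappa/2}(\kappa\ln n)^{(M-1-\kappa)/2}\int_B\omega(b)db.
\]
\end{theorem}
Neither leading term depends on the number $J$ of redundant components.

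\subsection{The Conjecture}
In the regular case, Theorem \ref{th:reg} says that the VB method has the same leading error as the maximum likelihood method.
For $K^*\ge2$, the constant $c_0$ exceeds the Bayes coefficient $\frac12\ln\det[I_{XY}I_X^{-1}]$ of \citet{Y14}, which is also computed with matched labels.
The conjecture therefore holds there. The singular case is as follows.

\begin{corollary}
\label{cor:comp}
If $K>K^*$, then
\[
\lim_{n\to\infty}\frac{\DV(n)}{\DB(n)}=
\begin{cases}
0&(\alpha<(M-1)/2),\\
\infty&(\alpha>(M-1)/2).
\end{cases}
\]
At $\alpha=(M-1)/2$, under (B1) and (B2), the limit is $0$ for $M=2$, $2c_1/J$ for $M=3$, and $\infty$ for $M\ge4$.
\end{corollary}

\section{Discussion}
\label{sec:disc}
\subsection{Origin of the Threshold}
The proofs can be summarized informally.
The VB method maximizes the likelihood with a penalty of about $\kappa\ln(1+t)$ on each component that holds $t$ observations.
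When $\kappa>0$, a redundant component usually holds $O(1)$ observations.
Under (B1) and (B2), it must hold roughly $\sqrt n$ of them to improve the fit, so the gain in log-likelihood must exceed $(\kappa/2)\ln n$.
This happens with probability about $n^{-\kappa/2}$.
The VB labels are independent, so the loss is then proportional to the size $\sqrt n$ of the spurious cluster.
These samples contribute about $n^{(1-\kappa)/2}$ to $n\DV(n)$, and the exponent changes sign at $\kappa=1$.
By contrast, $\Lambda$ is bounded in probability for every $\kappa>0$. Weak limits therefore do not reveal the transition.

\subsection{Comparison between the Two Methods}
For small $\alpha$, the exact posterior gives redundant components weights of order $n^{-1/2}$ even on typical samples.
Its labels are dependent, however, and it retains probability about $n^{-J\alpha/2}$ that no redundant label is used.
This accounts for its logarithmic total loss.
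The advantage of the VB method does not contradict the optimality of the Bayes method on average over the prior, because true distributions with $K^*<K$ have prior probability zero.
A related regularizing effect of the approximation is known for prediction in linear neural networks \citep{NW}.

Both phases contain common settings.
For one-parameter components, the Bayes method is better for every $\alpha$.
For Gaussian components with unknown means and covariances in two or more dimensions, $M\ge5$. The VB method is then better for every $\alpha<2$, including the uniform prior on the weights.

\subsection{Scope of the Results}
\label{sec:scope}
One may avoid matching labels by averaging $r(Y^n)$ over the $K!$ relabelings.
The resulting loss is at most $\Lambda+\ln K!$.
It also obeys the lower bound of Lemma \ref{lem:count}(a), as one sees by considering the event that all labels lie in $\{1,\dots,K^*\}$.
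The two phases in Corollary \ref{cor:comp} are thus unchanged.

Our results concern a fixed true distribution, a compact set $B$, and the global optimum of the VB objective.
We have not determined the exact order at $\alpha=(M+1)/2$, nor in the range of Theorem \ref{th:sing}(ii) when (B1) or (B2) fails.
For those families the comparison at the single value $\alpha=(M-1)/2$ also remains open.

\section{Conclusions}
\label{sec:conc}
We analyzed the error of the VB estimate of the labels in mixtures of exponential families.
With the correct number of components, the approximation loses exactly the advantage that the Bayes method has over maximum likelihood.
With redundant components, it is better than the Bayes method by a factor of order $\ln n$ when $\alpha<(M-1)/2$, and worse by a power of $n$ when $\alpha>(M-1)/2$.
The known condition $\alpha<(M+1)/2$ empties the redundant components, but it does not ensure that the labels are as accurate on average as those of the Bayes method.

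\appendix
\section*{Appendix}
We first fix notation and establish the lemmas, and then prove the theorems and the corollary.

Put $L=\ln n$ and $\eps=\sqrt{L/n}$, with $n$ large. Positive constants $c,C$ may change from line to line.
We write $f_b=f(\cdot|b)$ and $p_w=p(\cdot|w)$.
The symbols $P$ and $P_n$ denote the true and empirical means, $\nu_n=\sqrt n(P_n-P)$, and $\|\cdot\|$ is the norm of $L^2(q)$.
Let $d_H(w)^2=\int(\sqrt{p_w}-\sqrt q)^2dx$.

A statement holds \emph{with overwhelming probability} (w.o.p.) if, for every $\beta$, it fails with probability $O(n^{-\beta})$ when its constants are chosen according to $\beta$.
Each proof uses one sufficiently large $\beta$.
Choose $\mathcal X=\{|x|\le CL\}$ so that $\int_{\mathcal X^c}f_b\,dx\le n^{-\beta-2}$ for all $b\in B$.
All observations lie in $\mathcal X$ w.o.p.

For $w\in W$, put $t_k=na_k$.
The $K^*$ heaviest components are called \emph{main} and the others \emph{redundant}.
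Let $T=T(w)$ be the sum of the redundant $t_k$.
Let $v=v(w)$ consist of the main components, with normalized weights, in the order closest to $v^*$.
Finally, put
\[
\Phi(w)=\ell(w)+\sum_{k=1}^KH(t_k,b_k).
\]

\subsection*{Reduction to a Penalized Likelihood}
The following lemma is a finite-sample form of the free energy bounds of \citet{WW07} and \citet{WY}.
Define
\begin{align*}
e_k(w)&=\big|P_n\big[(1,\,x-\nabla A(b_k))f_{b_k}/p_w\big]-(1,0)\big|,\\
\lambda_k(w)&=\min\big\{\sqrt{1+t_k},\ 1+1/\mathrm{dist}(b_k,\partial B)\big\}.
\end{align*}

\begin{lemma}
\label{lem:pen}
There is a $\hat w\in W$ with $r_i(k)=p(k|x_i,\hat w)$ and $\hat t_k\asymp1+\sum_ir_i(k)$.
For every sample and every $w\in W$,
\[
\Phi(\hat w)\ge\Phi(w)-C\sum_{k:a_k>0}e_k(w)\lambda_k(w).
\]
\end{lemma}
\textbf{Proof.}
The VB solution maximizes $E_r\ln[\varphi(w')p(X^n,Y^n|w')/\{r(w')r(Y^n)q(X^n)\}]$. Call the maximum $\mathcal E^*$.
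For $w\in W$, let
\[
N_k=\sum_ip(k|x_i,w),\qquad U_k=\sum_ip(k|x_i,w)(x_i-\nabla A(b_k)),
\]
so that $|(N_k-t_k,U_k)|=t_ke_k$.
Put $s_k(w')=\ln(a_k'/a_k)-\KL(b_k,b_k')$, omitting indices with $a_k=0$.
If we fix the label factor $\prod_ip(y_i|x_i,w)$ and optimize the other factor, the objective becomes
\[
\mathcal E(w)=\ell(w)+\ln\int\exp\Big\{\sum_k\big[N_ks_k(w')+U_k\cdot(b_k'-b_k)\big]\Big\}\varphi(w')dw'.
\]
Let $\mathcal E_0(w)$ be the same expression with $(t_k,0)$ in place of $(N_k,U_k)$.
The Dirichlet integral shows that $\mathcal E_0-\Phi$ does not depend on $w$.

At the optimum, $r(w')$ is a product of $\mathrm{Dir}(\alpha+\sum_ir_i(k))_k$ and distributions of the $b_k'$.
The stationarity equation for the labels gives $r_i(k)\propto\tilde a_kf(x_i|\hat b_k)$, where
\[
\hat b_k=E_rb_k',\qquad \tilde a_k=\exp E_r[\ln a_k'-\KL(\hat b_k,b_k')]\asymp\frac{1+\sum_ir_i(k)}{n}.
\]
Put $S=\sum_k\tilde a_k\asymp1$ and $\hat a_k=\tilde a_k/S$. This proves the first assertion.
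With $w=\hat w$ we have $E_rs_k=\ln S$ for every $k$. Hence, by the Gibbs variational inequality,
\[
\mathcal E^*=\ell(\hat w)+n\ln S-\KL(r\|\varphi)=\ell(\hat w)+E_r\sum_k\hat t_ks_k-\KL(r\|\varphi)\le\mathcal E_0(\hat w).
\]

For general $w$, let $E_0$ be the expectation under the density proportional to $\varphi\exp\sum_kt_ks_k$. Jensen's inequality gives
\[
\mathcal E^*\ge\mathcal E(w)\ge\mathcal E_0(w)-\sum_kt_ke_k\big(|E_0s_k|+|E_0b_k'-b_k|\big).
\]
We have $t_k|E_0s_k|\le C$, because $t\,|(\Gamma'/\Gamma)(\alpha+t)-\ln t|$ is bounded and $\KL(b,b')\asymp|b-b'|^2$.
Likewise $t_k|E_0b_k'-b_k|\le C\sqrt{1+t_k}$.
For the other bound on this quantity, let $t_k\ge1$, $u=b_k'-b_k$ and $\varrho=\mathrm{dist}(b_k,\partial B)$.
On $|u|\le\varrho$, the densities at $u$ and $-u$ differ by at most $Ct_k^{M/2}(|u|+t_k|u|^3)e^{-ct_k|u|^2}$. This region contributes $O(1/t_k)$ to $E_0u$.
The rest contributes at most $E_0|u|^2/\varrho\le C/(t_k\varrho)$.
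\eop

\subsection*{Proof of Theorem \ref{th:tail}}
Local entropy bounds for location mixtures are due to \citet{GvH}.
We use instead polynomial approximation and a covering argument in the spirit of \citet{YC}.
We need the fact that $m$ real polynomials of degree at most $j$ in $s$ variables realize at most $(Cmj)^s$ sign patterns in $\{-,0,+\}^m$ \citep{Warren,PR}.
Let $W_n=\{w\in W:\min_ka_k\ge n^{-2}\}$. By Lemma \ref{lem:pen}, $\hat w\in W_n$.

\begin{lemma}
\label{lem:net}
(a) For each $C_0$, w.o.p.\ every $w\in W$ with $\ell(w)\ge-C_0L$ satisfies $d_H(w)\le C\eps$.

(b) Every nonrandom set $\mathcal U\subset W_n\cap\{d_H\le C_0\eps\}$ has a nonrandom subset $\mathcal U'$ of at most $L^C$ points such that $\sup_{\mathcal U}\ell\le\max_{\mathcal U'}\ell+1$ w.o.p.
\end{lemma}
\textbf{Proof.}
(a) There is a grid of $n^C$ points such that each $w$ has a grid point $w'$ with $|w-w'|\le Cn^{-3}$ and $a_k'\ge(1-n^{-3})a_k$ for all $k$.
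Then $|d_H(w)-d_H(w')|\le1/n$, and $\ell(w)\le\ell(w')+1$ when the data lie in $\mathcal X$.
Since $Ee^{\ell(w')/2}\le e^{-nd_H(w')^2/2}$, Markov's inequality and a union bound apply.

(b) Use the coordinates $\theta=(\ln a_k,b_k)_k$, and divide their range into $L^C$ cubes of side $c/L$.
It suffices to treat one cube containing a point $w_0\in\mathcal U$.
For $x\in\mathcal X$ and complex $\theta$ in a polydisc of radius $c'/L$ about $\theta_0$, each term of $p_w(x)$ changes by a factor within $1/2$ of $1$.
Thus $\ln(p_w/p_{w_0})(x)$ is holomorphic there and bounded by $1$.
If $c\le c'/2$, its Taylor polynomial $\Pi_\theta(x)$ of degree $CL$ approximates it within $n^{-2}$ on the cube.

The map $\theta\mapsto\Pi_\theta$ takes values in a linear space of dimension $N\le L^C$, consisting of bounded functions that we set to zero outside $\mathcal X$.
Give this space the norm $\|g\|_*=\sqrt n\|g\|+\sup|g|$.
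For $w\in\mathcal U$ in the cube and $g=1_{\mathcal X}\ln(p_w/p_{w_0})$,
\[
\|g\|\le\Big(\int g^2p_{w_0}dx\Big)^{1/2}+d_H(w_0)\le C\{d_H(w)+d_H(w_0)\}\le C\eps.
\]
Hence $\|\Pi_\theta\|_*\le C\sqrt L$.

Take an Auerbach basis, in which the norm lies between the maximum and the sum of the absolute coordinates.
Put $\eta=c''/(N+L)$, and compare each coordinate of $\Pi_\theta$ with every multiple of $\eta/N$ in $[-C\sqrt L,C\sqrt L]$.
These comparisons are the signs of $L^C$ polynomials of degree $CL$ in $K(M+1)$ variables, so there are at most $L^C$ patterns.
Put into $\mathcal U'$ one point of $\mathcal U$ for each pattern that occurs.
A point $w$ and its representative $w'$ satisfy $\|\Pi_\theta-\Pi_{\theta'}\|_*\le\eta$.

Bernstein's inequality on a $1/2$-net of the unit ball, which has at most $5^N$ points, gives w.o.p.
\[
\sup_{\|g\|_*\le1}n|(P_n-P)g|\le C(N+L).
\]
It remains to bound the mean. Let $u=1_{\mathcal X}(p_w/p_{w'}-1)$.
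Then $\|u\|_*\le C\eta$ and $\int up_{w'}dx=O(n^{-2})$.
Using $q-p=2\sqrt q(\sqrt q-\sqrt p)-(\sqrt q-\sqrt p)^2$, we obtain
\[
P\ln(1+u)\le Pu\le2\|u\|d_H(w')+\sup|u|\,d_H(w')^2+O(n^{-2})\le C\eta L/n.
\]
Therefore $\ell(w)-\ell(w')\le C\eta(N+L)+o(1)\le1$ if $c''$ is small.
\eop

To prove the theorem, we may assume $y\ge0$.
Replacing $a_k$ by $(1-Kn^{-2})a_k+n^{-2}$ lowers $\ell$ by at most $2K/n$, so we may restrict $w$ to $W_n$.
Apply part (a), then part (b), and then $Ee^{\ell(w')}=1$ at each point of $\mathcal U'$.
\eop

\subsection*{Proof of Theorems \ref{th:reg} and \ref{th:sing}}
Let $\Lambda_0(v)=\sum_i\KL(q(\cdot|x_i)\|p(\cdot|x_i,v))$, and let $\pi_i$ be the sum of $r_i(k)$ over the redundant $k$.
Matching $\hat v$ with $v^*$ gives
\begin{equation}
\Lambda\le\Lambda_0(\hat v)-\sum_i\ln(1-\pi_i).\label{eq:split}
\end{equation}

\begin{lemma}
\label{lem:count}
(a) For every sample, $c\hat T-J\le\Lambda\le C\sum_i(L+|x_i|)$.

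(b) W.o.p., $d_H(\hat w)\le C\eps$. Every $w$ with $d_H(w)\le C\eps$ has main weights at least $c$ and satisfies $n|v-v^*|^2\le C(L+T)$.

(c) W.o.p., $\Lambda\le CL^2(L+\hat T)$, and Eq.~\eqref{eq:split} is an equality if $\hat T\le n^{2/3}$.

(d) If $\kappa>0$, then w.o.p.\ $\ell(\hat w)\ge\kappa\sum_{k\ \mathrm{redundant}}\ln(1+\hat t_k)-C$. Consequently,
\[
\Pr(\hat T\ge y)\le L^Cy^{-\kappa}+O(n^{-\beta}).
\]
\end{lemma}
\textbf{Proof.}
(a) For any matching $\iota$, the $i$th divergence is at least $-\ln\sum_yr_i(\iota(y))$, and hence at least the mass that $r_i$ gives to the unmatched labels.
Sum over $i$ and use $\hat t_k\asymp1+\sum_ir_i(k)$.
The upper bound follows from $r_i(k)\ge cn^{-1}e^{-C|x_i|}$.

(b) Apply Lemma \ref{lem:pen} to the true parameter with zero redundant weights.
There $\lambda_k\le C$, and $e_k\le C$ w.o.p.\ because $f_{b_j^*}/q$ is bounded. Thus
\begin{equation}
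\Phi(\hat w)\ge-\kappa K^*L-C\quad\text{w.o.p.}\label{eq:base}
\end{equation}
By Eq.~\eqref{eq:H1}, $\ell(\hat w)\ge-CL$, and Lemma \ref{lem:net}(a) applies.
By (A1), $q$ is not a mixture of fewer than $K^*$ components, so compactness bounds the main weights from below.
Condition (A1) also gives $c|v-v^*|\le d_H(v)\le d_H(w)+\sqrt{2T/n}$.

(c) The function $\Lambda_0$ and its gradient vanish at $v^*$, and its Hessian is $O(nL^2)$ where the weights are at least $c$.
Also $1-\pi_i\ge n^{-C}$, so $-\sum_i\ln(1-\pi_i)\le CL\sum_i\pi_i\le CL\hat T$. This bounds the right side of Eq.~\eqref{eq:split} as claimed.
If $\hat T\le n^{2/3}$, that bound is $o(n)$, while every other matching costs at least $cn$.
For a matching that omits a main label, this follows as in (a).
For one that permutes the main labels, it follows from $\hat v\to v^*$ and the inequalities of Pinsker and Hoeffding.

(d) Combine Eqs.~\eqref{eq:H1} and \eqref{eq:base} with (b), and apply Theorem \ref{th:tail}.
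\eop

By part (a) and the Cauchy--Schwarz inequality, events of probability $O(n^{-\beta})$ contribute $o(1)$ to $E\Lambda$. We ignore them from now on.
The next lemma treats typical samples. Its description of the solution corresponds to the sparse limit in \citet{PLH}; we need it in expectation and under (A1) alone.

\begin{lemma}
\label{lem:small}
Let $\kappa>0$ or $J=0$, and let $C_1$ be a sufficiently large constant. With $J\rho_\pm=0$ when $J=0$,
\[
c_0+J\rho_--o(1)\le E[\Lambda;\hat T\le L^{C_1}]\le c_0+J\rho_++o(1).
\]
\end{lemma}
\textbf{Proof.}
The function $F(x)=(1+|x|)^2\sup_bf_b(x)/q(x)$ has a moment of order $1+c$.
Indeed, enclose $B$ in a polytope inside the interior of the natural parameter space.
Then $\sup_bf_b$ is at most a constant times the sum of $f_{b'}$ over its vertices $b'$.
Moreover $q\ge a_1^*f_{b_1^*}$, and $b'+c(b'-b_1^*)$ is an interior natural parameter for small $c$.

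The inequality $E|\sum_iV_i|^{1+c}\le2\sum_iE|V_i|^{1+c}$ holds for independent centered variables and $0<c\le1$ \citep{vBE}.
Apply it on a grid in $B$ of mesh $n^{-c'}$, with $c'$ small, and interpolate using the Lipschitz constant $CP_nF$.
With a smaller $c$, we obtain an event of probability $1-O(n^{-c})$ on which
\[
\max_iF(x_i)\le n^{1-c},\qquad\sup_b\big|P_n[(1,x-\nabla A(b))f_b/q]-(1,0)\big|\le n^{-c}.
\]
Let $\Delta=\nu_n\nabla\ln p(x|v^*)$.
Near $v^*$, the derivatives of $\ln p(x|v)$ and $\ln p(y|x,v)$ are bounded by polynomials in $|x|$.
We may therefore also require that $|\Delta|\le C\sqrt L$ and, uniformly in $|u|\le L^C$,
\begin{align*}
\ell(v^*+u/\sqrt n)&=u\cdot\Delta-\tfrac12u^\top I_Xu+o(1),\\
\Lambda_0(v^*+u/\sqrt n)&=\tfrac12u^\top(I_{XY}-I_X)u+o(1).
\end{align*}
By Lemma \ref{lem:count}(c), the complement of this event contributes $O(L^Cn^{-c})$ to the expectation in the lemma.

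On the event, consider any $w$ for which $T$ and $u=\sqrt n(v-v^*)$ are bounded by $L^C$.
At the data points $p_w/q=1+O(n^{-c})$, so $e_k\lambda_k=o(1)$.
Write $p_w(x_i)/p_v(x_i)=1+z_i$, where $z_i=\sum_{k\ \mathrm{redundant}}a_k\{f_{b_k}(x_i)/p_v(x_i)-1\}$.
Both $\sum_iz_i$ and $\sum_iz_i^2$ are $O(L^Cn^{-c})$.
Applying Eq.~\eqref{eq:H2} to the main components, we find
\[
\Phi(w)=\mathrm{const}+u\cdot\Delta-\tfrac12u^\top I_Xu+\sum_{k\ \mathrm{redundant}}H(t_k,b_k)+o(1).
\]
If $\hat T\le L^{C_1}$, this applies to $\hat w$ by Lemma \ref{lem:count}(b).
Lemma \ref{lem:pen} then forces $\hat u=I_X^{-1}\Delta+o(1)$, and $H(\hat t_k,\hat b_k)\ge H^*-o(1)$ for redundant $k$.
Hence each redundant $\hat t_k$ lies in $[\rho_--o(1),\rho_++o(1)]$, and Eq.~\eqref{eq:split} becomes
\[
\Lambda=\tfrac12\hat u^\top(I_{XY}-I_X)\hat u+\hat T+o(1).
\]
Finally, $E\Delta\Delta^\top=I_X$ and $E|\Delta|^4\le C$, while $\Pr(\hat T\le L^{C_1})\to1$ by Lemma \ref{lem:count}(d).
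\eop

\paragraph{Theorem \ref{th:reg}, part (i), and the upper bound in (ii).}
If $J=0$, then $\hat T=0$, and Lemma \ref{lem:small} is Theorem \ref{th:reg}.
If $\kappa>1$, Lemma \ref{lem:count}(c) and (d) give
\[
E[\Lambda;\hat T>L^{C_1}]\le L^{C-C_1(\kappa-1)}+o(1),
\]
where $C$ does not depend on $C_1$. Taking $C_1$ large proves (i).
For $0<\kappa\le1$, the same estimates and $\hat T\le n$ give $E\Lambda\le L^Cn^{1-\kappa}$.
For $\kappa=0$, use Lemma \ref{lem:count}(a).

\paragraph{The lower bound in (ii).}
On any $d+2$ points, the functions $e^{b\cdot x}$ span a space of dimension $d+2$ as $b$ ranges over an open set.
By (A2), there is thus an interior point $b_0$, close enough to $b_1^*$ that $f_{b_0}/q\in L^4(q)$, with $\sigma(b_0)>0$.
Fix a small $\eta>0$.
Bounded functions are dense in $\mathcal V^\perp$, because it has finite codimension.
Choose a bounded $\chi\perp\mathcal V$ with $\|\chi\|=1$ and $P(\chi\psi_{b_0})\ge1-\eta$.
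Let $z^2=(\kappa+\eta)L/(1-2\eta)$, and let $Q$ be the law of $n$ observations from $q\,(1+z\chi/\sqrt n)$.
The density of $Q$ relative to the true law has second moment at most $e^{z^2}\le n^C$.
Statements that hold w.o.p.\ therefore have $Q$-probability tending to one.

Let $w_n$ have one redundant component at $b_0$ with weight $z/\{\sqrt n\sigma(b_0)\}$, and zero weight on the other redundant components.
Choose its main part $v^*+O(\eps)$ so as to cancel, to first order, the projection of $p_{w_n}/q-1$ on $\mathcal V$.
Then $p_{w_n}/q-1=z\psi_{b_0}/\sqrt n+O(\eps^2)$ in $L^4(q)$.
A second-order expansion of the logarithm gives
\[
\ell(w_n)=z^2\{P(\chi\psi_{b_0})-1/2\}+o_Q(L)\ge(\kappa+\eta)L/2+o_Q(L).
\]
Here $e_k\lambda_k=O_Q(1)$, and the added component has $H=-\kappa L/2+o(L)$.
Since $\kappa\ge0$, we also have $\Phi(\hat w)\le\ell(\hat w)-\kappa K^*L+C$ w.o.p.
Lemma \ref{lem:pen} yields
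\begin{equation}
Q\big(\ell(\hat w)\ge\eta L/4\big)\to1.\label{eq:Q}
\end{equation}

Now let $\mathcal U=\{w\in W_n:d_H(w)\le C\eps,\ T(w)\le\sqrt{n/L}\}$.
The function $v\mapsto\int\chi p_v\,dx$ vanishes at $v^*$ together with its gradient.
For $w\in\mathcal U$, Lemma \ref{lem:count}(b) therefore gives
\[
\Big|\int\chi p_w\,dx\Big|\le C\Big(\frac Tn+|v-v^*|^2\Big)\le\frac{C}{\sqrt{nL}},\qquad
E_Qe^{\ell(w)}=\Big(1+\frac z{\sqrt n}\int\chi p_w\,dx\Big)^n\le C.
\]
By Lemma \ref{lem:net}(b), $Q(\sup_{\mathcal U}\ell\ge\eta L/4)\to0$.
With Eq.~\eqref{eq:Q}, this shows $Q(\hat T>\sqrt{n/L})\to1$.
The log-density of $Q$ relative to the true law is $z^2/2+o_Q(L)$, so
\[
\Pr\big(\hat T>\sqrt{n/L}\big)\ge e^{-z^2/2-o(L)}.
\]
Apply Lemma \ref{lem:count}(a) and let $\eta\to0$. The result is $E\Lambda\ge n^{(1-\kappa)/2-o(1)}$.

\paragraph{Part (iii).}
Apply Lemma \ref{lem:pen} to the parameter obtained by dividing one true component into $J+1$ identical parts. For $\kappa<0$, it gives w.o.p.
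\begin{equation}
|\kappa|\sum_{k=1}^K\ln\frac{n}{1+\hat t_k}\le\ell(\hat w)+C.\label{eq:dense}
\end{equation}
By Theorem \ref{th:tail}, $\ell(\hat w)\le C\ln L$ with probability tending to one.
Then $\hat T\ge nL^{-C}$, and Lemma \ref{lem:count}(a) completes the proof.
\eop

\subsection*{Proof of Theorems \ref{th:exact} and \ref{th:spur}}
\paragraph{Step 1: local geometry.}
This step follows the classical analysis of strongly identifiable mixtures \citep{Chen,DCG}.
Let $\delta(b)=\min_j|b-b_j^*|$.
Let $\mathcal M$ be the compact $M$-dimensional manifold obtained from $B$ by replacing each $b_j^*$ with the set of lines through it.
Near such a point, $\mathcal M$ has coordinates $b=b_j^*+se$ with $|e|=1$, where $(s,e)$ and $(-s,-e)$ are identified.
Since $g_b$ and its gradient vanish at $b_j^*$,
\[
s^{-2}g_b=\tfrac12\nabla^2g_{b_j^*}[e,e]+\tfrac s6\nabla^3g_{b_j^*}[e,e,e]+O(s^2).
\]
By (B2), $\sigma(b)\asymp\delta(b)^2$, and $\psi$ extends to a smooth injective immersion of $\mathcal M$ in $L^2(q)$.
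Thus $\|\psi_m-\psi_{m'}\|\asymp\mathrm{dist}(m,m')$ for a fixed smooth metric on $\mathcal M$.
By (B2) again, no convex combination of $K$ of the $\psi_m$ vanishes. By compactness, the norms of such combinations are bounded below.

Decompose $R_w=p_w/q-1=\tau_w+\gamma_w$, where $\tau_w$ lies in the span of the scores and $\gamma_w=\sum_ka_k\sigma(b_k)\psi_{b_k}$.
The preceding facts give $\|R_w\|\asymp\|\tau_w\|+\sum_ka_k\delta(b_k)^2$.
Assign each $k$ to the set $V_j$ of a nearest $b_j^*$. A first-order expansion of $f_{b_k}$ about that point shows
\begin{equation}
\Big|\sum_{k\in V_j}a_k-a_j^*\Big|+\Big|\sum_{k\in V_j}a_k(b_k-b_j^*)\Big|+\sum_ka_k\delta(b_k)^2\le C\|R_w\|.\label{eq:mom}
\end{equation}
By (B1), $|R_w|\le F\|R_w\|$ for some function $F$ with moments of all orders.
Restricting the Hellinger integral to $\{F\le C\}$, with $C$ large, gives $d_H(w)\ge c\|R_w\|$.
So w.o.p.\ $\hat w$ lies in $\mathcal N=\{\|R_w\|\le C_2\eps\}$. The constant $C_2$ may be enlarged whenever needed.

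Consider a class of functions with a compact finite-dimensional index set, whose envelope and Lipschitz constant have all moments.
Truncation at $n^{1/10}$ and Bernstein's inequality on a grid of mesh $1/n$ give $\sup|\nu_n|\le C\sqrt L$ over the class w.o.p.
Apply this to the scores, the $\psi_m$, their pairwise products, the first derivatives of $\psi_m$, and the derivatives of $f_b/q$ up to order four.
Expanding the logarithm gives, w.o.p.\ and uniformly on $\mathcal N$,
\begin{equation}
\ell(w)=\mathcal Q(R_w)+o(1)=\mathcal Q(\tau_w)+\mathcal Q(\gamma_w)+o(1),\quad\mathcal Q(R)=\sqrt n\,\nu_nR-\frac n2\|R\|^2.\label{eq:quad}
\end{equation}
The same bounds give $e_k\le C\eps$ on $\mathcal N$.
By Eq.~\eqref{eq:mom}, components near $\partial B$ have weight $O(\eps)$, so $\lambda_k\le C\sqrt{n\eps}$.
Lemma \ref{lem:pen} becomes
\begin{equation}
\Phi(\hat w)\ge\sup_{\mathcal N}\Phi-o(1)\quad\text{w.o.p.}\label{eq:max}
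\end{equation}

We can now treat $\kappa<0$. Put $\xi_n(m)=\nu_n\psi_m$ and $\Xi=1+|\Delta|^2+\sup\xi_n^2$.
The Sobolev inequality on $\mathcal M$ gives $E\Xi\le C$.
By Eq.~\eqref{eq:quad}, $\ell(\hat w)\le C\Xi$, so Eq.~\eqref{eq:dense} implies $\min_k\hat a_k\ge e^{-C\Xi}$.
Thus $\hat T\ge cn$ with probability at least $1/2$, and $\Lambda\le C\sum_i(\Xi+|x_i|)$ w.o.p.
Hence $E\Lambda\asymp n$. From here on, $\kappa>0$.

\paragraph{Step 2: a bound on the size of redundant components.}
We claim that, for a large constant $C_3$, w.o.p.\ every redundant weight is at most $C_3L\eps$.
The idea is that a lighter component at a greater distance achieves almost the same fit with a smaller penalty.

If the claim fails, some $V_j$ contains two components of weight greater than $C_3L\eps$.
We may take one of them to be the heaviest in $V_j$, whose weight is at least $c$.
Regard the pair as a measure on a line, with mass $\mu$, mean $\bar b=b_j^*+o(1)$ and unnormalized second central moment $s$.
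By Eq.~\eqref{eq:mom}, $s\le C\eps$.
A two-point measure with these characteristics and smaller weight $a$ has both atoms within $\sqrt{s/a}$ of $\bar b$.
Its third central moment is
\[
\pm\frac{s^{3/2}(\mu-2a)}{\sqrt{\mu a(\mu-a)}},
\]
whose absolute value decreases in $a$.

Let $w_+$ and $w_-$ result from replacing the pair by the two such measures with $a=L\eps$.
The old and new atoms lie within $C/\sqrt L$ of $\bar b$.
Their third absolute moments are thus $O(\eps/\sqrt L)$, and their fourth moments are $O(\eps/L)$.
In particular, $\|R_{w_\pm}-R_{\hat w}\|\le C\eps/\sqrt L$.
Choose probabilities $\theta_\pm$ for which the average of the two new third moments equals the old one.
Then $\bar R=\sum_\pm\theta_\pm R_{w_\pm}-R_{\hat w}$ is a fourth-order Taylor remainder, so $\|\bar R\|\le C\eps/L$ and $|\nu_n\bar R|\le C\eps/\sqrt L$. Hence
\begin{align*}
\sum_\pm\theta_\pm\mathcal Q(R_{w_\pm})-\mathcal Q(R_{\hat w})
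&=\sqrt n\,\nu_n\bar R-nP(R_{\hat w}\bar R)-\frac n2\sum_\pm\theta_\pm\|R_{w_\pm}-R_{\hat w}\|^2\\
&\ge-C.
\end{align*}
By Eq.~\eqref{eq:H1}, either replacement raises $\sum_kH$ by at least $\kappa\ln C_3-C$.
The constants do not depend on $C_3$, so a large $C_3$ contradicts Eq.~\eqref{eq:max}.

Thus every redundant $\hat t_k$ is at most $t_{\max}=C_3\sqrt nL^{3/2}$.
Eq.~\eqref{eq:mom} then gives $\hat v-v^*=O(L\eps)$, and Lemma \ref{lem:count}(c) gives $\Lambda\le\sqrt nL^C$.

\paragraph{Step 3: reduction to one component.}
Call an event \emph{negligible} if its probability is $O(n^{-\kappa/2}L^{-C})$ for every $C$.
By Step 2, such events affect neither theorem, and we discard them.
By Lemma \ref{lem:count}(d) and Theorem \ref{th:tail}, two redundant $\hat t_k$ exceed $n^{1/3}$ with probability at most $L^Cn^{-2\kappa/3}$, which is negligible.

Let $(\hat t,\hat b)$ be the largest redundant component.
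The main components, and the components with $t_k\le n^{1/3}$, change $\mathcal Q(\gamma_w)$ by only $o(1)$.
Define
\[
\Psi(t,b)=u\,\xi_n(b)-\frac{u^2}{2}+H(t,b)-H^*,\qquad u=\frac{t\sigma(b)}{\sqrt n},
\]
on the domain $t\le t_{\max}$, $u\le C_4\sqrt L$, where $C_4$ is large. This domain contains $(\hat t,\hat b)$.
Since $\mathcal Q(\tau_w)\le\frac12\Delta^\top I_X^{-1}\Delta$,
\[
\Phi(\hat w)\le\sum_jH(na_j^*,b_j^*)+\tfrac12\Delta^\top I_X^{-1}\Delta+JH^*+\Psi(\hat t,\hat b)+o(1).
\]
Conversely, for any $(t,b)$ in the domain, the corresponding right side is attained in $\mathcal N$ up to $o(1)$.
To see this, put the other redundant components at a maximizer of $H$.
Then solve a linear equation for $v=v^*+O(L\eps)$, so that $\tau_w$ is within $O(L^2\eps^2)$ of the maximizer of $\mathcal Q$ on the span of the scores.
By Eq.~\eqref{eq:max},
\begin{equation}
\Psi(\hat t,\hat b)\ge\sup\Psi-o(1)\ge-o(1).\label{eq:Psi}
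\end{equation}

Let $\mathcal S=\{\hat t>n^{1/3}\}$.
Outside $\mathcal S$, we have $\Psi(\hat t,\hat b)=H(\hat t,\hat b)-H^*+o(1)$.
Hence $\hat T\le C$ outside $\mathcal S$, and $\mathcal S$ occurs whenever $\sup\Psi$ exceeds a positive constant.
On $\mathcal S$, Eq.~\eqref{eq:Psi} gives $\hat u\xi_n(\hat b)-\hat u^2/2\ge\kappa\ln\hat t-C\ge cL$, so $\hat u\asymp\sqrt L$.
Put $t_\delta=\sqrt{nL}/\delta^2$ and $z_\delta=\sqrt{2\kappa\ln t_\delta}$. It follows that on $\mathcal S$,
\begin{equation}
\hat t\asymp t_{\delta(\hat b)},\qquad\delta(\hat b)\ge c/\sqrt L,\qquad\xi_n(\hat b)\ge z_{\delta(\hat b)}-C/\sqrt L.\label{eq:onS}
\end{equation}
Since $\sum_ir_i(k)=\hat t_k(1+O(\eps))$, the event in Theorem \ref{th:spur} is $\mathcal S$ up to a negligible event.
On $\mathcal S$ we also have $\max_i\pi_i=o(1)$ and $\Lambda_0(\hat v)\le L^C$, so $\Lambda\sim\hat t$.
With Lemma \ref{lem:small} for the complement,
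\begin{equation}
E\Lambda=(1+o(1))E[\hat t;\mathcal S]+O(1).\label{eq:Et}
\end{equation}

\paragraph{Step 4: replacement by a Gaussian field.}
Let $\xi$ be the smooth centered Gaussian field on $\mathcal M$ with covariance $P(\psi_m\psi_{m'})$.
By Borell's inequality, its derivatives up to order two are $O(\sqrt L)$ w.o.p.

We use the following consequence of \citet{Zaitsev}; see also \citet{BM}.
A sum of independent centered vectors in $\mathbb R^N$, each of length at most $s$, can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $\eta$ with probability at most $CN^3\exp\{-c\eta/(N^3s)\}$. The constants are universal.

Apply this to $\xi_n$ on a net of mesh $L^{-2}$, with $\eta=L^{-2}$ and $N\le L^C$.
After truncating the $\psi_m$ at $n^{1/10}$ and recentering, we may take $s=n^{-1/3}$. The truncation alters means and covariances by less than any power of $1/n$.
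Both fields are $C\sqrt L$-Lipschitz w.o.p., so the coupling gives $\sup|\xi_n-\xi|\le1/L$ w.o.p.
We may thus replace $\xi_n$ by $\xi$ in Eqs.~\eqref{eq:Psi} and \eqref{eq:onS}.

Let $U'$ be the ball of radius $L^{-1/2}$ about $m'$, and let $\varrho=\mathrm{dist}(m,m')$.
For $z\asymp\sqrt L$ and $0\le y\le C\ln L$, we claim that, up to terms $O(n^{-\beta})$,
\begin{align}
\Pr\big(\sup\nolimits_{U'}\xi\ge z\big)&\le CL^{-1/2}e^{-z^2/2},\label{eq:one}\\
\Pr\big(\xi(m)\ge z,\ \sup\nolimits_{U'}\xi\ge z-y/\sqrt L\big)&\le CL^{-1/2}e^{-z^2/2}e^{Cy-cL\varrho^2}.\label{eq:two}
\end{align}
Indeed, w.o.p.\ $\sup_{U'}\xi\le\max_\zeta\xi_\zeta+C/\sqrt L$, where $\xi_\zeta=\xi(m')+L^{-1/2}\zeta\cdot\nabla\xi(m')$ and $\zeta$ ranges over the vertices of a fixed cube in a chart.
Since $\psi_{m'}$ is orthogonal to its derivatives,
\[
\mathrm{Var}\,\xi_\zeta\le1+C/L,\qquad\mathrm{Var}\{\xi(m)+\xi_\zeta\}\le4-c\varrho^2+C/L.
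\]
The one-dimensional Gaussian tail bound gives both inequalities.

\paragraph{Step 5: the order of the error.}
For $\delta\ge c/\sqrt L$, the shell $\{\delta\le\delta(b)\le2\delta\}$ is covered by $C\delta L^{M/2}$ balls of $\mathcal M$ of radius $L^{-1/2}$.
By Eqs.~\eqref{eq:onS} and \eqref{eq:one},
\begin{equation}
\Pr\big(\mathcal S,\ \delta\le\delta(\hat b)\le2\delta\big)\le Cp_\delta,\qquad p_\delta=\delta L^{(M-1)/2}t_\delta^{-\kappa}.\label{eq:shell}
\end{equation}

For the lower bound, take a large constant $s_0$, and let $s_0/\sqrt L\le\delta\le c$.
Choose at least $c\delta(\sqrt L/s_0)^M$ points $m_l$ of the shell at mutual distances at least $s_0/\sqrt L$.
Let $z=z_\delta+C_5/\sqrt L$, where $C_5$ is large and independent of $s_0$.
If $\xi(m_l)\ge z$, the choice $u=z_\delta$ gives $\Psi\ge1$, so $\mathcal S$ occurs.

Suppose that, in addition, $\delta(\hat b)=\delta'>4\delta$.
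Then $\hat b$ is at distance $\varrho\ge c\delta'\ge cs_0/\sqrt L$ from $m_l$.
By Eq.~\eqref{eq:onS}, $\xi(\hat b)\ge z-y/\sqrt L$ with $y=C\ln(\delta'/\delta)\le C\ln(C\varrho\sqrt L)$.
Sum Eq.~\eqref{eq:two} over a covering of $\mathcal M$.
Given $\xi(m_l)\ge z$, the probability that $\delta(\hat b)>4\delta$ or that $\xi(m_{l'})\ge z$ for another $l'$ is then at most
\[
C\sum_{j\ge cs_0}j^Ce^{-cj^2}+o(1).
\]
This is below $1/2$ when $s_0$ is large. The events that remain are disjoint for different $l$, and each has probability at least $cL^{-1/2}t_\delta^{-\kappa}$.
Thus $\Pr(\mathcal S,\ \hat t\ge ct_\delta)\ge cp_\delta$.

The $t_\delta$ form a geometric sequence as $\delta$ runs over dyadic values. Summing both bounds gives
\[
E[\hat t;\mathcal S]\asymp\sum_\delta t_\delta p_\delta\asymp n^{(1-\kappa)/2}L^{(M-\kappa)/2}\sum_{\delta\ \mathrm{dyadic},\ L^{-1/2}\le\delta\le1}\delta^{2\kappa-1}.
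\]
The last sum has order $1$, $\ln L$ or $L^{1/2-\kappa}$, according as $\kappa$ is greater than, equal to or less than $1/2$.
The whole expression diverges for $0<\kappa\le1$, since $\kappa=1$ and $\alpha>0$ imply $M\ge2$.
Eq.~\eqref{eq:Et} now gives all the orders in Theorem \ref{th:exact}.

\paragraph{Step 6: the constants.}
By Eq.~\eqref{eq:one}, the event $\sup\xi>(\kappa L+\sqrt L)^{1/2}$ is negligible.
Outside it, Eq.~\eqref{eq:Psi} implies $\hat u\sim\sqrt{\kappa L}$ on $\mathcal S$, that is,
\begin{equation}
\hat t\sim\sqrt{\kappa nL}/\sigma(\hat b).\label{eq:that}
\end{equation}
Define $z(b)>0$ by
\[
z(b)^2/2=\kappa\ln\{\sqrt{\kappa nL}/\sigma(b)\}-h(b)+H^*.
\]
Let $\mathcal C$ be a closed cube in the interior of $B$ that avoids the $b_j^*$.
By Eqs.~\eqref{eq:H2}, \eqref{eq:Psi} and \eqref{eq:that}, the event $\mathcal S\cap\{\hat b\in\mathcal C\}$ implies $\xi(\hat b)\ge\{z(\hat b)^2-o(1)\}^{1/2}$.
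Conversely, suppose that $\xi(b)\ge\{z(b)^2+\eta\}^{1/2}$ at some $b\in\mathcal C$, for a fixed $\eta>0$.
The choice $u=\xi(b)$ then gives $\Psi\ge\eta/2-o(1)$, so $\mathcal S$ occurs.

On $\mathcal C$ the field is smooth, has unit variance and nondegenerate gradient covariance $G$, and has correlation less than one at distinct points.
For such a field \citep{Piterbarg,AT},
\[
\Pr\big(\max\nolimits_{\mathcal C}\xi>z\big)\sim(2\pi)^{-(M+1)/2}z^{M-1}e^{-z^2/2}\int_{\mathcal C}\sqrt{\det G(b)}\,db\qquad(z\to\infty).
\]
Put $s_n=n^{-\kappa/2}(\kappa L)^{(M-1-\kappa)/2}$.
At the levels above, this probability equals $s_n\int_{\mathcal C}\omega\,db$ up to a factor that tends to one as $n\to\infty$ and then $\eta$ and the diameter of $\mathcal C$ tend to zero.

Take finitely many disjoint small cubes that nearly exhaust $B$.
Exceedances in two of them at once are negligible, by Borell's inequality for $\xi(b)+\xi(b')$, whose variance is at most $4-c$.
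The part of $B$ left uncovered contributes an arbitrarily small multiple of $s_n$ to $\Pr(\mathcal S)$.
This follows from Eq.~\eqref{eq:shell} near the $b_j^*$, and from Eq.~\eqref{eq:one} and a covering elsewhere.
We thus have an upper bound for each cube and a matching lower bound for the total mass.
Consequently, the measure $s_n^{-1}\Pr(\mathcal S,\ \hat b\in db)$ converges weakly to $\omega(b)db$.
Taking total masses proves Theorem \ref{th:spur}.

If $\kappa>1/2$, Eq.~\eqref{eq:shell} shows that the region $\delta(\hat b)\le\delta$ carries a fraction $O(\delta^{2\kappa-1})$ of $E[\hat t;\mathcal S]$.
We may therefore integrate Eq.~\eqref{eq:that} against the limit measure, and the integral is finite:
\[
E[\hat t;\mathcal S]\sim s_n\sqrt{\kappa nL}\int_B\frac{\omega(b)}{\sigma(b)}db.
\]
Together with Eq.~\eqref{eq:Et}, this gives the constant $c_1$.
\eop

\subsection*{Proof of Corollary \ref{cor:comp}}
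The order of the Bayes error is due to \citet{Y16}, and the volume estimate below is of the kind used by \citet{RM}. We verify both under our conditions.
Write $n\DB(n)=F_{XY}-F_X$, where
\[
F_{XY}=E\ln\frac{q(X^n,Y^n)}{Z(X^n,Y^n)},\qquad F_X=E\ln\frac{q(X^n)}{Z(X^n)}\ge0.
\]
The true labels take only $K^*$ values. Hence $Z(X^n,Y^n)$ equals its counterpart in the model with $K^*$ components, multiplied by
\[
\frac{\Gamma(K\alpha)\Gamma(K^*\alpha+n)}{\Gamma(K^*\alpha)\Gamma(K\alpha+n)}\asymp n^{-J\alpha}.
\]
In that regular model the corresponding quantity is $(d/2)L+O(1)$ \citep{CB}. Thus $F_{XY}=(d/2+J\alpha)L+O(1)$.

Consider the parameters with $|v-v^*|\le n^{-1/2}$ whose redundant components have weights at most $n^{-1/2}$ and lie in a small fixed ball about $b_1^*$.
They have prior mass at least $cn^{-(d+J\alpha)/2}$, and they satisfy $\KL(q\|p_w)\le\int(q-p_w)^2/p_w\,dx\le C/n$.
By Jensen's inequality, $F_X\le(d+J\alpha)L/2+C$. Therefore
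\[
J\alpha L/2-C\le n\DB(n)\le CL,
\]
and Theorem \ref{th:sing} gives the first assertion.

Now assume (B1), (B2) and $\alpha<M/2$.
For $w\in\mathcal N$, single out the heaviest component of each $V_j$.
Given the other $J$ components, Eq.~\eqref{eq:mom} confines these to a set of volume $O(\eps^d)$.
Each other component satisfies $a_k\le C\eps/\delta(b_k)^2$, and so contributes a factor at most $C\eps^\alpha\int_B\delta(b)^{-2\alpha}db\le C\eps^\alpha$.
The prior mass of $\mathcal N$ is therefore $O(\eps^{d+J\alpha})$.

By Lemma \ref{lem:net}(a), with $C_0$ and then $C_2$ large, w.o.p.
\[
Z(X^n)/q(X^n)\le\int_{\mathcal N}e^{\ell(w)}\varphi(w)dw+n^{-C_0}.
\]
On the exceptional event, the logarithm of the left side exceeds that of the right by at most $C\sum_i(L+|x_i|)$.
Jensen's inequality and $Ee^{\ell(w)}=1$ give $F_X\ge(d+J\alpha)L/2-C\ln L$.
Hence $n\DB(n)\sim J\alpha L/2$.

At $\alpha=(M-1)/2$, Theorem \ref{th:exact} gives $n\DV(n)\sim c_1L^{(M-1)/2}$, and the second assertion follows.
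\eop

\end{document}
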